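# The Complexity of Hyperbolic Discounting in MDPs via the Blackwell Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of planning in Markov Decision Processes (MDPs) when the discount factor is unknown and drawn from a prior. The main example is *hyperbolic discounting*, which gives period $t$ the weight $1/(1+t)$ and corresponds to the uniform prior. Discounted, average and Blackwell optimality are all achievable in polynomial time. We prove that exact planning under hyperbolic discounting is EXPTIME-complete, and that computing the optimal return to a prescribed number of bits is PSPACE-complete. An $\varepsilon$-optimal policy can nevertheless be found by solving a number of discounted MDPs that is polynomial in the input size and $1/\varepsilon$. These results are part of a complete classification of the priors made of finitely many atoms and a piecewise polynomial density. The upper bounds combine the Blackwell discount factor with Baker's theorem on linear forms in logarithms. The lower bounds use a single preference reversal as a clock. Both completeness results also hold for two discount factors given in binary.

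## 1 Introduction

Solving a Markov Decision Process (MDP) usually begins with the choice of a discount factor $\gamma\in[0,1)$. Applications rarely dictate this number, and the optimal policy can depend on it erratically. There are two classical ways to avoid the choice.

The first is *Blackwell optimality*, which asks for a policy that is optimal for all $\gamma$ near $1$ (Blackwell, 1962). Grand-Clément and Petrik (2023) introduced the *Blackwell discount factor* $\gamma_{\sf bw}$, above which discounted optimality implies Blackwell optimality. They showed that polynomially many bits suffice to write down a discount factor above $\gamma_{\sf bw}$. This criterion therefore reduces to a single discounted MDP.

The second is to put a prior $\mu$ on $\gamma$ and maximize the expected return. Period $t$ then has weight $\int\gamma^t\,d\mu(\gamma)$. Simple priors give *hyperbolic discounting* (Sozou, 1998). This is a standard model of human and animal time preference (Ainslie, 1975), and it is also used in cost-benefit analysis (Weitzman, 2001) and reinforcement learning (Fedus et al., 2019).

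Much less is known about the second criterion. Optimal policies are not stationary, the weights need not be summable, and the returns are typically transcendental. We know of no exact algorithm for it in general MDPs. This paper asks whether it can also be reduced to discounted MDPs, and makes three **main contributions**.

*Exact planning is EXPTIME-complete.* Under hyperbolic discounting, an optimal policy can be computed in exponential time, with no assumption on the chain structure. Deciding whether an action is optimal is EXPTIME-hard. Hence no polynomial-time reduction to discounted MDPs exists, unconditionally.

*Approximate planning has two regimes.* Computing the optimal return to $\ell$ bits is PSPACE-complete. Along the way we prove the same for finite-horizon MDPs with the horizon in binary. If the running time may be polynomial in $1/\varepsilon$, then planning does reduce to discounted MDPs.

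*A classification of priors.* Among priors with finitely many atoms and a piecewise polynomial density, exact planning is polynomial if there is no density and EXPTIME-complete otherwise. Even a discount factor that is uniform on $[0.9,0.99]$ is intractable. Both completeness results also hold for two discount factors that are part of the input.

We now turn to **related work**. Feinberg and Shwartz (1994) showed that eventually stationary policies are optimal when there are finitely many discount factors, and we borrow their lexicographic construction. Bahmani et al. (2026) give a polynomial algorithm when these factors are well spaced. Section 5 shows that some such assumption is necessary. Gan et al. (2023) prove EXPTIME-hardness for a different problem, that of computing equilibria between successive selves with time-varying discount factors. Our exact lower bound starts from the theorem of Balaji et al. (2019) on finite-horizon MDPs. Bounds on $\gamma_{\sf bw}$ have been sharpened by Gaubert et al. (2025) and Allamigeon et al. (2026), but any singly exponential bound suffices here. Baker's theorem is a familiar tool for linear recurrences (Ouaknine and Worrell, 2014). In our setting the returns themselves are linear forms in logarithms.

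## 2 Preliminaries on MDPs

An MDP has a set $\mathcal S$ of $n$ states, a finite set $\mathcal A$ of actions, rewards $r_{sa}$ and transition distributions $P_{sa}$. All data are rational and written in binary, and $r_\infty=\max|r_{sa}|$. The input length is $N$. We write $\mathrm{poly}$ for an effectively computable polynomial in $N$, which may change from line to line.

Policies may be randomized and history-dependent. A *stationary* policy is a map $\sigma:\mathcal S\to\mathcal A$.

**Optimality criteria.** The discounted value of a policy $\pi$ from state $s$ is $v^\pi_{\gamma,s}=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tr_{s_ta_t}$. The *advantage* relative to a stationary policy $\sigma$ is
$$A^\sigma_\gamma(s,a)=r_{sa}+\gamma P_{sa}v^\sigma_\gamma-v^\sigma_{\gamma,s}.$$
It satisfies $|A^\sigma_\gamma|\le 2r_\infty/(1-\gamma)$, and telescoping gives
$$v^\pi_{\gamma,s}-v^\sigma_{\gamma,s}=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_sA^\sigma_\gamma(s_t,a_t).\tag{2.1}$$
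In particular, $\sigma$ is $\gamma$-discounted optimal if and only if $A^\sigma_\gamma\le0$.

Let $g^\star$ be the vector of optimal average rewards. A stationary Blackwell-optimal policy $\sigma$ exists, and $v^\sigma_\gamma-g^\star/(1-\gamma)$ is bounded on $[0,1)$ (Puterman, 1994, Chapters 8–10). Discounted optimal policies and $g^\star$ are computable in polynomial time by linear programming.

## 3 Priors on the discount factor

### 3.1 Definitions

A *prior* is a probability measure $\mu$ on $[0,1)$. Its *discount function* is $d(t)=\int\gamma^t\,d\mu$. The decision maker does not observe $\gamma$.

**Definition 3.1.** The *return* of $\pi$ from $s$ is
$$J^\pi_s=\int\Big(v^\pi_{\gamma,s}-\frac{g^\star_s}{1-\gamma}\Big)\,d\mu(\gamma)\in[-\infty,\infty).$$
The optimal return is $J^\star_s=\sup_\pi J^\pi_s$.

The integrand is bounded above because a Blackwell-optimal policy exists. The subtracted term does not depend on $\pi$ and only removes a possible divergence. Remark A.1 shows that $J^\star_s$ is also the optimal value of the series $\sum_td(t)(\mathbb E r_{s_ta_t}-g^\star_s)$. In all our hard instances $g^\star=0$, so the return is simply the expected weighted sum of rewards.

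**Definition 3.2.** A prior is *elementary* if it is the sum of finitely many atoms in $(0,1)$ and a piecewise polynomial density $p$, all with rational data. We let $b$ be the right endpoint of the support of $p$, with $b=0$ if $p=0$.

Polynomials are encoded by their lists of coefficients. For a positive integer $\kappa$, the density $\kappa\gamma^{\kappa-1}$ gives the hyperbolic discount function $d(t)=\kappa/(\kappa+t)$. Histograms and Beta priors with integer parameters are also elementary.

We study two problems.

- *Exact planning:* given an MDP, a state $s$ and an action $a$, decide whether some policy starting with $a$ attains $J^\star_s$.
- *High-precision planning:* given an MDP, a state $s$ and an integer $\ell$ in unary, compute $J^\star_s$ within $2^{-\ell}$.

We call the second problem PSPACE-complete if it is solvable in polynomial space and it is PSPACE-hard to distinguish $J^\star_s\ge\theta+2^{-\ell}$ from $J^\star_s\le\theta-2^{-\ell}$ for a given rational $\theta$.

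### 3.2 Limitations of existing approaches

Two shortcuts suggest themselves. One can follow a Blackwell-optimal policy. One can also average the optimal $Q$-functions over $\gamma$ and act greedily, in the spirit of Fedus et al. (2019). Both can fail.

**Proposition 3.3.** *Let $\mu$ be uniform and let $T\ge2$. There is a three-state MDP of size $O(\log T)$ in which every optimal policy changes its action exactly at time $T$. The optimal return is positive, and neither shortcut earns a positive return.*

The following example proves the proposition.

**Example 3.4.** In the initial state the decision maker can *wait*, with reward $0$, or *quit*. Quitting pays $-c$ now, $1$ in the next period and $0$ afterwards. With a known discount factor, one quits at once if $\gamma>c$ and never if $\gamma<c$. Thus $\gamma_{\sf bw}=c$.

Under the uniform prior, quitting at time $t$ earns $\psi(t)=\frac1{t+2}-\frac c{t+1}$, and
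$$\psi(t)-\psi(t+1)=\frac{1}{(t+1)(t+2)}\Big(\frac{t+1}{t+3}-c\Big).$$
Take $c=\frac{2T+1}{2T+5}$. Then $\psi$ increases strictly up to $T=\frac2{1-\gamma_{\sf bw}}-\frac52$ and afterwards decreases strictly to $0$.

The Blackwell-optimal policy earns $\frac12-c<0$. The averaged optimal $Q$-values are $\int_c^1\gamma(\gamma-c)\,d\gamma>0$ for waiting and $\frac12-c$ for quitting. The greedy policy therefore waits forever and earns $0$.

## 4 The complexity of planning

Our main result is the following classification.

**Theorem 4.1.** *Fix an elementary prior $\mu$.*

1. *In time polynomial in $N$ and $1/\varepsilon$, one can compute $J^\star_s$ within $\varepsilon r_\infty$, and a policy with return at least $J^\star_s-\varepsilon r_\infty$, by solving a sequence of discounted MDPs.*
2. *High-precision planning is solvable in polynomial time if $b<1$. It is PSPACE-complete if $b=1$.*
3. *Exact planning is solvable in polynomial time if $p=0$. It is EXPTIME-complete if $p\ne0$.*

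*In particular, for $d(t)=1/(1+t)$, high-precision planning is PSPACE-complete and exact planning is EXPTIME-complete.*

### 4.1 Upper bounds

The argument has three steps. Full proofs are in Appendix A.

The first step reduces the problem to a finite horizon. For a stationary policy $\sigma$, put
$$\alpha_t(s,a)=\int\gamma^tA^\sigma_\gamma(s,a)\,d\mu(\gamma).$$
As $t$ grows, the measure $\gamma^t\,d\mu$ concentrates at the top of its support. When $b=1$, it eventually lies almost entirely above $\gamma_{\sf bw}$.

**Theorem 4.2.** *Given an MDP and an elementary prior, one can compute in polynomial time a stationary policy $\sigma$ and an integer $1\le T_{\sf sw}\le2^{\mathrm{poly}}$ such that $J^\sigma$ is finite,*
$$J^\pi_s=J^\sigma_s+\sum_{t\ge0}\mathbb E^\pi_s\,\alpha_t(s_t,a_t)\quad\text{for every }\pi,$$
*and $\alpha_t\le0$ for all $t\ge T_{\sf sw}$. If $b=1$, then $\sigma$ is Blackwell-optimal. If $\mu$ is fixed and $p=0$, then $T_{\sf sw}\le\mathrm{poly}$.*

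Since $\alpha_t(s,\sigma(s))=0$, it follows that $J^\star=J^\sigma+U_0$, where
$$U_{T_{\sf sw}}=0,\qquad U_t(s)=\max_a\{\alpha_t(s,a)+P_{sa}U_{t+1}\}.\tag{4.1}$$
An optimal policy takes maximizing actions until $T_{\sf sw}$ and then follows $\sigma$. A first action is optimal exactly when it attains the maximum at $t=0$.

The second step evaluates (4.1). Rounding gives a polynomial-space approximation. An exact algorithm must also recognize ties between transcendental numbers, which root separation for polynomials cannot do. We use the following weakened form of Theorem 1 of Baker (1977).

**Theorem 4.3 (Baker, 1977).** *There is an effective absolute constant $C$ with the following property. Let $c_0,\dots,c_R$ and nonzero $z_1,\dots,z_R$ lie in a number field of degree at most $Y\ge3$. Suppose that their minimal polynomials over $\mathbb Z$ have coefficients of absolute value at most $e^Y$. With principal logarithms, $\Lambda=c_0+\sum_ic_i\log z_i$ satisfies*
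$$\Lambda=0\qquad\text{or}\qquad|\Lambda|\ge\exp\big(-(RY)^{CR}\big).$$

The recursion (4.1) has exponentially many stages, but all of them involve the same polynomially many logarithms. So $R\le\mathrm{poly}$ and $Y\le2^{\mathrm{poly}}$, and exponentially many bits settle every comparison.

**Theorem 4.4.** *Let the elementary prior be part of the input. Exact planning, and the computation of an optimal policy, take time $2^{\mathrm{poly}}$. High-precision planning takes polynomial space.*

The third step proves Theorem 4.1(1). We replace time by a random counter with polynomially many phases of geometric duration. Each phase is then an ordinary discounted MDP. This is Erlang's method of stages, as used for optimal stopping by Carr (1998), here with phases of growing length.

### 4.2 Lower bounds

A *horizon instance* consists of an MDP without rewards, a rational terminal reward $x\in[0,1]^{\mathcal S}$ and an integer $T\ge1$ in binary. Its values are
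$$V_0=x,\qquad Q_t(s,a)=P_{sa}V_{t-1},\qquad V_t(s)=\max_aQ_t(s,a).$$
The exact problem is the synchronized-reachability problem of Balaji et al.

**Theorem 4.5 (Balaji et al., 2019).** *Deciding whether $Q_T(s,a)=V_T(s)$ is EXPTIME-complete, even when $x$ is the indicator of a state.*

This gives no hardness of approximation, since the values being compared can be doubly exponentially close. We prove the approximate counterpart.

**Theorem 4.6.** *Given a horizon instance, a state $s$, a rational $\theta$ and $\ell$ in unary, it is PSPACE-complete to distinguish $V_T(s)\ge\theta+2^{-\ell}$ from $V_T(s)\le\theta-2^{-\ell}$.*

A fixed prior contains no deadline, but the preference reversal of Example 3.4 creates one.

**Proposition 4.7.** *Fix an elementary prior with $p\neq0$. Every horizon instance can be extended in polynomial time to an MDP with the following property. There are numbers $\Psi,\lambda>0$ such that, from each original state $s$,*

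- *the best return of a policy starting with an original action $a$ is $\Psi(1+\lambda Q_T(s,a))$;*
- *the optimal return is $J^\star_s=\Psi(1+\lambda V_T(s))$.*

*If $b=1$, then $\Psi\lambda\ge(2T)^{-O(1)}$, and both numbers can be computed to any given number of bits in polynomial time.*

Theorem 4.6 and Proposition 4.7 are proved in Appendix B. Proposition 4.7 preserves the optimal first actions, so Theorem 4.5 gives the lower bound in Theorem 4.1(3). When $b=1$, it shrinks gaps by a factor of at most $(2T)^{O(1)}$. Theorem 4.6 then gives the lower bound in Theorem 4.1(2), with a rational approximation of $\Psi(1+\lambda\theta)$ as the threshold.

### 4.3 Discussion

The **reduction to discounted MDPs** is now settled at each accuracy. For hyperbolic discounting it exists at inverse-polynomial accuracy. At high precision it does not exist unless P = PSPACE. For exact planning it does not exist, by the time hierarchy theorem.

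The results extend to **other discount functions**. Both lower bounds hold for $d(t)=(1+kt)^{-a}$ with any fixed rationals $k,a>0$ (Appendix B.1). This is the family of Loewenstein and Prelec (1992) and Weitzman (2001).

For $a=1$ the upper bounds hold for every rational $k$ as well. Write $k=q/\kappa$ with positive integers $q,\kappa$, and insert $q-1$ reward-free steps after each transition. This turns the discount function into $\kappa/(\kappa+t)$, and changes all returns from $s$ by $g^\star_s$ times a fixed constant.

For $a\ne1$ we do not prove that exact planning is decidable. When $a=2$ and $k=1$, returns involve dilogarithms, to which Theorem 4.3 does not apply.

## 5 The case of two discount factors

Suppose now that the decision maker maximizes $v^\pi_{\gamma_1,s}+v^\pi_{\gamma_2,s}$. This is the simplest case of the weighted criterion of Feinberg and Shwartz (1994). For fixed $\gamma_1,\gamma_2$ it is polynomial. With a single discount factor, the problem stays polynomial when that factor is part of the input. With two, it does not.

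**Theorem 5.1.** *Let $\gamma_1,\gamma_2\in(0,1)$ be given in binary. Then exact planning is EXPTIME-complete, even when $\gamma_1,\gamma_2\le1/2$. High-precision planning is PSPACE-complete.*

The upper bounds are contained in Theorem 4.4. The lower bounds use two discount factors at distance of order $1/T$, and are proved in Appendix B.1.

## 6 Conclusion

Letting the discount factor tend to $1$ and averaging over it lead to very different computational problems. The first reduces to one discounted MDP. The second is EXPTIME-complete for every elementary prior with a nonzero density. The Blackwell discount factor links them: for priors that reach $1$, it sets the time scale on which the optimal policy becomes Blackwell-optimal, and that time is long enough to simulate an exponential computation. Two questions remain open: exact planning when returns involve higher polylogarithms, and the complexity of hyperbolic discounting with deterministic transitions.

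## Appendix A. Proofs for Section 4.1

### A.1 Proof of Theorem 4.2

**Step 1: signs near $b$.** Let $m$ be a common denominator of the MDP data. For a stationary policy $\sigma$, put $D(\gamma)=m\det(mI-\gamma mP_\sigma)$. By Cramer's rule,
$$A^\sigma_\gamma(s,a)=F(\gamma)/D(\gamma),$$
where $F$ and $D$ are integer polynomials of degree at most $n$. Their coefficients are bounded by $2^{\mathrm{poly}}$, uniformly in $\sigma,s,a$. The eigenvalues of $P_\sigma$ lie in the unit disk, so
$$(1-\gamma)^n\le D(\gamma)\le2^{\mathrm{poly}}\qquad(0\le\gamma<1).$$

Suppose $p\ne0$ and $F\ne0$. The coefficients of $F(b-u)$, as a polynomial in $u$, are rationals of polynomial length. Its lowest nonzero term therefore exceeds twice the sum of the others in absolute value when $0<u\le2^{-\mathrm{poly}}$. The same holds for the polynomial that gives $p$ just below $b$.

Hence there is a computable $\eta=2^{-\mathrm{poly}}<b$, independent of $\sigma,s,a$, with two properties:

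- The interval $[b-\eta,b)$ lies in one piece of $p$ and contains no atom.
- Each function $A^\sigma_\gamma(s,a)$ either vanishes identically or has no zero in $[b-\eta,b)$. In the second case, $|p(\gamma)A^\sigma_\gamma(s,a)|\ge2^{-\mathrm{poly}}$ on $[b-\eta/2,b-\eta/4]$.

For $b=1$ this is the kind of bound that Grand-Clément and Petrik (2023) obtained for $\gamma_{\sf bw}$.

**Step 2: the policy $\sigma$.** Let $\beta_1>\dots>\beta_{j_0}$ be the atoms that are at least $b$. Put $\mathcal A_0(s)=\mathcal A$. Let $\mathcal A_j(s)$ be the set of maximizers in the $\beta_j$-discounted Bellman equation of the MDP restricted to $\mathcal A_{j-1}$.

If $p=0$, let $\sigma$ be any stationary policy with actions in $\mathcal A_{j_0}$. Otherwise, let $\sigma$ be $(b-\eta)$-discounted optimal in the MDP restricted to $\mathcal A_{j_0}$. From now on we write $A=A^\sigma$.

By construction, $A_{\beta_j}(s,a)=0$ for $a\in\mathcal A_j(s)$, and $A_{\beta_j}(s,a)<0$ for $a\in\mathcal A_{j-1}(s)\setminus\mathcal A_j(s)$. If $b=1$, then $j_0=0$ and Step 1 gives $A\le0$ on $[1-\eta,1)$. In that case $\sigma$ is Blackwell-optimal.

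**Step 3: the sign of $\alpha_t$.** Suppose first that $a$ is eliminated at stage $j$. The larger atoms contribute nothing to $\alpha_t(s,a)$. The number $A_{\beta_j}(s,a)$ is a negative rational of polynomial length, so $\beta_j$ contributes at most $-2^{-\mathrm{poly}}\beta_j^t$.

The density contributes at most $2^{\mathrm{poly}}\beta_j^t/(t+1)$. The smaller atoms contribute at most $2^{\mathrm{poly}}(\rho\beta_j)^t$, where $\rho\le1-2^{-\mathrm{poly}}$ bounds the ratio of consecutive atoms. Thus $\alpha_t(s,a)\le0$ for $t\ge2^{\mathrm{poly}}$. If $\mu$ is fixed and $p=0$, then $\rho$ is a constant and $t\ge\mathrm{poly}$ suffices.

Suppose next that $a\in\mathcal A_{j_0}(s)$. If $p=0$ or $A(s,a)\equiv0$, then $\alpha_t(s,a)=0$. Otherwise $A(s,a)<0$ on $[b-\eta,b)$, and Step 1 gives
$$\alpha_t(s,a)\le2^{\mathrm{poly}}(b-\eta)^t-2^{-\mathrm{poly}}(b-\eta/2)^t.$$
This is negative for $t\ge\mathrm{poly}/\eta$.

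**Step 4: the identity.** If $b<1$, the support of $\mu$ is bounded away from $1$. Then $J^\sigma$ is finite and (2.1) can be integrated term by term.

If $b=1$, then $J^\sigma$ is finite because $\sigma$ is Blackwell-optimal. Termwise integration is justified by absolute convergence on $[0,1-\eta]$, and by Tonelli's theorem on $(1-\eta,1)$, where $A\le0$. ∎

This also yields the polynomial cases of Theorem 4.1. If $\mu$ is fixed and $p=0$, then (4.1) has polynomially many stages and rational data of polynomial length. If $\mu$ is fixed and $b<1$, then $d(t)$ decays geometrically, and backward induction over $O(N+\ell)$ periods gives accuracy $2^{-\ell}$.

### A.2 Proof of Theorem 4.4

**Step 1: the integrands.** Each function $A(s,a)$ has at most a simple pole at $1$. If $b=1$, then $(1-\gamma)A_\gamma(s,a)$ tends to $P_{sa}g^\star-g^\star_s\le0$.

Call $(s,a)$ *forbidden* if $p(1^-)>0$ and $P_{sa}g^\star<g^\star_s$. A forbidden pair has $\alpha_t=-\infty$ for all $t$, and we delete it. The pairs used by $\sigma$ are never forbidden.

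Write $D=(1-\gamma)^eD_1$ with $D_1(1)\ne0$. The polynomial $D_1$ has integer coefficients of polynomial length. Moreover,
$$D_1\ge2^{-\mathrm{poly}}\quad\text{on }[0,1].$$
Within $2^{-\mathrm{poly}}$ of $1$, this follows from $D_1(1)\ge1$ and $|D_1'|\le2^{\mathrm{poly}}$. Elsewhere it follows from $D_1\ge(1-\gamma)^n$.

Consider a piece $[u,v]$ on which $p$ is a nonzero polynomial. Put $\tilde D=D_1$ if $v=1$, and $\tilde D=(1-\gamma)D_1$ otherwise. Then $\tilde D\ge2^{-\mathrm{poly}}$ on the piece. There, each of the functions
$$p(\gamma)A_\gamma(s,a)\qquad\text{and}\qquad p(\gamma)\Big(v^\sigma_{\gamma,s}-\frac{g^\star_s}{1-\gamma}\Big)\tag{A.1}$$
equals $\tilde F/\tilde D$ for a rational polynomial $\tilde F$ of polynomial length. When $v=1$, this holds because the pole at $1$ is either absent or cancelled by $p$.

**Step 2: polynomial space.** For $t\le T_{\sf sw}$, the functions (A.1) multiplied by $\gamma^t$ are $2^{\mathrm{poly}}$-Lipschitz on each piece. Riemann sums with rounded arithmetic therefore give $\alpha_t$ and $J^\sigma$ to $\ell+\mathrm{poly}$ bits in polynomial space.

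Each stage of (4.1) is nonexpansive in the supremum norm, so rounding errors at most add up. We run the recursion with $\ell+\mathrm{poly}$ bits and store only the current vector.

**Step 3: a short list of constants.** Let $\mathcal I$ consist of the number $1$ and the integrals
$$\int_u^v\frac{\gamma^i}{\tilde D(\gamma)}\,d\gamma,\qquad0\le i<\deg\tilde D,$$
over all pieces. This list has polynomial length and does not depend on $t$.

Divide $\gamma^t\tilde F$ by $\tilde D$ with remainder. The quotient has a rational integral, and the atoms contribute rational numbers. So $\alpha_t(s,a)$ is a rational combination of $\mathcal I$, with coefficients computable in time polynomial in $N$ and $t$.

For $t<T_{\sf sw}$, all these coefficients have a common denominator with $2^{\mathrm{poly}}$ bits. A stage of (4.1) multiplies the common denominator by at most $m$, and only adds and averages coefficient vectors. Every number in the recursion is thus a rational combination of $\mathcal I$ whose coefficients have $2^{\mathrm{poly}}$ bits. We store these coefficients exactly.

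**Step 4: comparisons.** Let $\mathbb K$ be the splitting field of $D$. Its degree is at most $n!$. By partial fractions, each member of $\mathcal I$ is a $\mathbb K$-linear combination of $1$ and the numbers
$$\int_u^v\frac{d\gamma}{\gamma-z}=\log\frac{v-z}{u-z},\qquad\tilde D(z)=0.$$
These logarithms are principal, because a segment subtends an angle smaller than $\pi$ at any point outside it. There are $R\le\mathrm{poly}$ of them.

Let $\mathsf h$ be the absolute logarithmic Weil height. The roots $z$ have $\mathsf h(z)\le\mathrm{poly}$. An arithmetic operation on $x$ and $y$ gives a number of height at most $\mathsf h(x)+\mathsf h(y)+\log2$. The coefficients above arise from the roots and the input by polynomially many operations, so their heights are at most $2^{\mathrm{poly}}$. The same bound holds after forming a combination from Step 3.

The minimal polynomial of $x\in\mathbb K$ has coefficients of absolute value at most $\exp(n!(\mathsf h(x)+\log2))$. Theorem 4.3 therefore applies with $Y\le2^{\mathrm{poly}}$ to the difference $\Lambda$ of any two numbers compared in (4.1). It gives
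$$\Lambda=0\qquad\text{or}\qquad|\Lambda|\ge\exp(-2^{\mathrm{poly}}).$$
So every comparison is decided once $\mathcal I$ is known to $2^{\mathrm{poly}}$ bits.

It remains to compute $\mathcal I$ to this precision. Each integrand is analytic and bounded by $2^{\mathrm{poly}}$ within complex distance $2^{-\mathrm{poly}}$ of its piece. Split the piece into $2^{\mathrm{poly}}$ intervals on which the Taylor series converges with ratio $1/2$, and integrate $2^{\mathrm{poly}}$ terms on each. The total time is $2^{\mathrm{poly}}$. ∎

### A.3 Proof of Theorem 4.1(1)

Normalize $r_\infty=1$, fix the initial state $s$, and put $\bar r_t=r_{s_ta_t}-g^\star_s\in[-2,2]$. Call a policy *admissible* if it almost surely avoids forbidden pairs.

**Step 1: truncation.** Let $\pi$ be admissible, and let $\pi^H$ follow $\pi$ before time $H$ and $\sigma$ afterwards. We claim that
$$\Big|J^{\pi^H}_s-\sum_{t<H}d(t)\,\mathbb E^\pi_s\bar r_t\Big|\le\frac{2^{\mathrm{poly}}}H.\tag{A.2}$$
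The difference is the integral of $\gamma^H\big(\mathbb Ev^\sigma_{\gamma,s_H}-g^\star_s/(1-\gamma)\big)$.

If $p(1^-)>0$, admissibility gives $\mathbb Eg^\star_{s_H}=g^\star_s$. The function $v^\sigma_\gamma-g^\star/(1-\gamma)$ has denominator $D_1$, so the integrand is at most $2^{\mathrm{poly}}\gamma^H$ in absolute value.

If $p(1^-)=0$, the integrand is at most $2\gamma^H/(1-\gamma)$ in absolute value, and $p(\gamma)/(1-\gamma)$ is bounded. In both cases (A.2) follows.

By Theorem 4.2, it suffices to optimize the sum in (A.2) over admissible policies for some $H\ge\max(T_{\sf sw},2^{\mathrm{poly}}/\varepsilon)$. Since $d(t)=O(1/(t+1))$, the total weight $Z=\sum_{t<H}d(t)$ is $O(\log H)$.

**Step 2: a random counter.** For $0<\delta\le1/2$, define
$$t_0=0,\qquad t_{j+1}=t_j+\Delta_j,\qquad\Delta_j=\max(1,\lfloor\delta t_j\rfloor).$$
Let $H=t_K$ be the first grid point that is large enough for Step 1. Then $K=O(\delta^{-1}\log H)$. Put $w_j=d(t_j)$ for $j<K$ and $w_K=0$.

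Let phase $j$ last an independent geometric number of periods with mean $\Delta_j$, and let $\tau_j$ be the time at which it starts. Then $\mathbb E\tau_j=t_j$ and
$$\operatorname{Var}\tau_j=\sum_{i<j}\Delta_i(\Delta_i-1)\le\delta t_j^2.$$
Define the random and the deterministic weights
$$\omega(t)=\sum_{j=1}^K(w_{j-1}-w_j)\mathbf 1_{t<\tau_j},\qquad\bar\omega(t)=\sum_{j=1}^K(w_{j-1}-w_j)\mathbf 1_{t<t_j}.$$
Put $\bar Z=\sum_t\bar\omega(t)=\sum_j(w_{j-1}-w_j)t_j$. The variance bound gives $\mathbb E\sum_t|\omega(t)-\bar\omega(t)|\le\sqrt\delta\,\bar Z$.

Since $d$ is nonincreasing, $\bar\omega(t)\ge d(t)$ for $t<H$, and
$$\bar Z-Z\le\sum_{j<K}(w_j-w_{j+1})(\Delta_j-1)\le\delta\bar Z.$$
Hence $\bar Z\le2Z$ and
$$\mathbb E\sum_t\big|\omega(t)-d(t)\mathbf 1_{t<H}\big|\le4\sqrt\delta\,Z.$$
Choose $\delta$ of order $(\varepsilon/\log H)^2$. Replacing the true weights by $\omega$ then changes the objective by $O(\varepsilon)$ for every policy, including policies that observe the counter. Such policies are ordinary randomized policies, since they can simulate the counter.

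**Step 3: discounted MDPs.** The optimal values for the weights $\omega$ satisfy $X_K=0$ and
$$X_j(s')=\max_a\Big\{w_j(r_{s'a}-g^\star_s)+\tfrac1{\Delta_j}P_{s'a}X_{j+1}+\big(1-\tfrac1{\Delta_j}\big)P_{s'a}X_j\Big\},$$
where the maximum excludes forbidden pairs. Given $X_{j+1}$, this is a discounted MDP with discount factor $1-1/\Delta_j$.

Round each $w_j$ within $\varepsilon/H$, which costs a further $O(\varepsilon)$. The vectors $X_j$ then have polynomial length, because together they solve a linear system of polynomial size. We solve the $K=O(\varepsilon^{-2}\log^3H)$ discounted MDPs backwards.

The output policy plays the optimal action of the current phase, and switches to $\sigma$ at time $\min(\tau_K,H)$. Its return and $X_0(s)$ are both within $O(\varepsilon)$ of $J^\star_s$. Rescaling $\varepsilon$ completes the proof. ∎

**Remark A.1.** By (A.2), the series $\sum_td(t)\mathbb E^\pi_s\bar r_t$ converges to $J^\star_s$ for the policy given by (4.1). Its partial sums have upper limit at most $J^\star_s$ for every admissible policy.

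For any other policy the partial sums tend to $-\infty$. Indeed, the best $H$-period reward is at most $Hg^\star+O(1)$, so a forbidden pair forces $\sum_{t<H}\mathbb E\bar r_t\le-cH+O(1)$ for some $c>0$. Summation by parts and $\sum_td(t)=\infty$ give the claim.

## Appendix B. Proofs for Sections 4.2 and 5

### B.1 Proofs of Proposition 4.7 and Theorem 5.1

**Step 1: the clock.** Let $\beta\le1$, and let $\nu$ be a positive measure of mass at most $1$ on $[0,\beta]\cap[0,1)$. Put
$$e_t=\int\gamma^t(1-\gamma)\,d\nu,\qquad m_t=e_{t+1}/e_t.$$

**Lemma B.1.** *Let $\zeta>0$. Suppose that $[\beta(1-\frac1{2T}),\,\beta-\zeta]$ contains two sets at distance at least $\zeta$, each of $\nu$-measure at least $\zeta$. Let $c$ be within $\zeta^6/16$ of $(m_{T-1}+m_T)/2$, and put*
$$\psi(t)=\int\gamma^t(\gamma-c)\,d\nu,\qquad\lambda=\zeta^8/64.$$
*Then $\psi(T)\ge2\lambda\beta^T$, and $(1+\lambda x)\psi(t)<\psi(T)$ for all $t\ne T$ and $x\in[0,1]$.*

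*Proof.* On the two sets we have $1-\gamma\ge\zeta$, and $\gamma^t\ge\beta^t/2$ for $t\le T$. Hence $\beta^t\zeta^2/2\le e_t\le\beta^t$ for $t\le T$. For every $t\ge1$,
$$e_{t-1}e_{t+1}-e_t^2=\frac12\iint(\gamma-\gamma')^2(\gamma\gamma')^{t-1}(1-\gamma)(1-\gamma')\,d\nu\,d\nu.$$
So $m_t$ is increasing. Restricting the integral to the two sets gives $m_T-m_{T-1}\ge\zeta^6/4$. Thus $c$ lies between $m_{T-1}$ and $m_T$, at distance at least $\zeta^6/16$ from both.

Now $\psi(t)-\psi(t+1)=e_t(m_t-c)$. Therefore $\psi$ increases up to $T$ and then decreases to $0$, and for $t\ne T$,
$$\psi(T)-\psi(t)\ge e_T\,\zeta^6/16\ge2\lambda\beta^T.$$
Since $\psi(T+1)\ge0$ and $\psi(t)\le\psi(T)\le\beta^T$, both claims follow. ∎

**Step 2: choosing $\nu$.** For a fixed elementary prior with $p\ne0$, take $\beta=b$ and $\nu=q\mu$. Here $q(\gamma)=\prod_j(\beta_j-\gamma)$, the product being over the atoms $\beta_j\ge b$. This polynomial removes those atoms and takes values in $[0,1]$ on $[0,b]$.

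Just below $b$, the density of $\nu$ is at least a constant times a fixed power of $b-\gamma$. Let $u$ be a small constant times $1/T$. The intervals $[b-4u,b-3u]$ and $[b-2u,b-u]$ then satisfy the hypothesis of Lemma B.1 with $\zeta=(2T)^{-C}$ for a constant integer $C$.

The numbers $b^{-t}\int\gamma^t\,d\nu$ are sums of a fixed number of terms. Each term is a rational function of $t$ times the $t$-th power of a rational in $[0,1]$. They can be approximated to any given number of bits in polynomial time. The same therefore holds for $m_{T-1}$, $m_T$ and $b^{-T}\psi(T)$, and we can compute a suitable rational $c$ of polynomial length.

**Step 3: the reduction.** Add an action *quit* at each state $s$ of the horizon instance. It pays the successive coefficients of the polynomial
$$(1+\lambda x_s)(\gamma-c)\,q(\gamma)$$
along a deterministic path to an absorbing state. All other rewards are zero, so $g^\star=0$. If $\tau$ is the quitting time, then
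$$J^\pi_s=\mathbb E^\pi_s\big[(1+\lambda x_{s_\tau})\,\psi(\tau)\,\mathbf 1_{\tau<\infty}\big].$$

By Lemma B.1, a trajectory earns less than $\psi(T)$ if $\tau\ne T$, and at least $\psi(T)$ if $\tau=T$. Any policy can therefore be modified, without loss, to play original actions before $T$ and quit at $T$. The modification keeps an original first action.

The return of such a policy is $\psi(T)(1+\lambda\,\mathbb Ex_{s_T})$. This proves Proposition 4.7 with $\Psi=\psi(T)$. ∎

**Other priors.** For Theorem 5.1, take $q=1$ and let $\nu=\mu$ put mass $1/2$ at each of
$$\gamma_1=\beta\Big(1-\frac1{4T}\Big),\qquad\gamma_2=\beta\Big(1-\frac1{2T}\Big).$$
Lemma B.1 applies with $\zeta=\beta/(4T)$, and Step 3 is unchanged. The choice $\beta=1/2$ and Theorem 4.5 give EXPTIME-hardness. The choice $\beta=1$ and Theorem 4.6 give PSPACE-hardness. ∎

The function $d(t)=(1+kt)^{-a}$ comes from $\gamma=e^{-X}$, where $X$ has the Gamma distribution with shape $a$ and scale $k$. With $\beta=1$ and $q=1$, the two intervals of Step 2 have mass at least a constant times $u^a$. The moments are computable to any precision in polynomial time, so both lower bounds hold for this function too.

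### B.2 Proof of Theorem 4.6

Rounded value iteration gives membership in PSPACE. For hardness we reduce from quantified Boolean formulas, storing the assignment in the binary digits of the *remaining time*. We use three classical devices: cycles of prime length (Stockmeyer and Meyer, 1973), the evaluation of circuits by MDPs (Papadimitriou and Tsitsiklis, 1987), and random moves for universal quantifiers (Papadimitriou, 1985).

**Step 1: reading the remaining time.**

**Lemma B.2.** *Let $\mathsf C$ be a Boolean circuit on $B$-bit integers. One can construct in polynomial time an MDP with terminal rewards in $[0,1]$, a state $z$ and a polynomially bounded integer $h$ such that*
$$V_t(z)=1-2^{-h}+2^{-h}f(t),$$
*where $f(t)\in[0,1]$ for all $t\ge0$, and $f(t)=\mathsf C(t)$ for $h\le t<2^B$.*

*Proof.* By the Chinese remainder theorem, a circuit of polynomial size recovers $t<2^B$ from the indicators $[t\equiv\rho\bmod\mathsf p]$, where $\mathsf p$ ranges over the first $B$ primes. Compose it with $\mathsf C$ and push all negations to the inputs. Replace each negated indicator by the disjunction of the other indicators for that prime. Pad the resulting monotone circuit so that it has fan-in two and all paths from the output to the inputs have length $h-1$.

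Make each gate a state with terminal reward $0$. At an OR gate, the decision maker chooses which of its two inputs to move to. At an AND gate, a fair coin chooses.

The input $(\mathsf p,\rho)$ moves to $(\mathsf p,\rho-1\bmod\mathsf p)$ and has terminal reward $[\rho\equiv h\bmod\mathsf p]$. For $t\ge h$ this gives $V_{t-h}(\mathsf p,\rho)=[t\equiv\rho\bmod\mathsf p]$.

Let $h\le t<2^B$. By induction on $i$, a gate at height $i$, with $t-h+i$ periods remaining, has value $1$ if it is true and at most $1-2^{-i}$ if it is false.

Finally, let $z$ choose between the output gate and an absorbing state. Give both $z$ and that absorbing state the terminal reward $1-2^{-h}$. ∎

**Step 2: the instance.** Let $\Phi=\mathsf Q_k\xi_k\cdots\mathsf Q_1\xi_1\,\varphi(\xi)$ be a quantified Boolean formula. Let $R$ be the least power of two with $R\ge40k\,3^k$, and put
$$L_i=R^{2i},\qquad M_i=RL_i,\qquad\chi_i(t)=\lfloor t/(2L_i)\rfloor\bmod2.$$
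Let $\mathsf C(t)=1$ exactly when both of the following hold:

- $\varphi(\chi_1(t),\dots,\chi_k(t))$ is true;
- $(t\bmod2L_i)<L_i$ for every existential $i$.

Apply Lemma B.2. Choose $B$ of polynomial size so that $T=2^B-1$ is at least $\max(RM_k,2h)$.

Add states $y_k,\dots,y_1$ with terminal reward $1-2^{-h}$, and put $y_0=z$. At $y_i$, the action *wait* moves to $y_{i-1}$ with probability $1/M_i$ and otherwise stays. If $i$ is existential, a second action *go* moves to $y_{i-1}$ with certainty.

Start at $y_k$ with $t_k=T$ periods remaining, and let $t_{i-1}$ be the remaining time on arrival at $y_{i-1}$. For the analysis, let the process continue into negative times, with $f(t)=0$ for $t<0$. Then
$$V_T(y_k)=1-2^{-h}+2^{-h}\max_\pi\mathbb E^\pi f(t_0).\tag{B.1}$$
Define $\xi_i=\chi_i(t_{i-1})$. This is the value of variable $i$ when the process leaves $y_i$.

**Step 3: later moves rarely disturb earlier variables.** Realize the waiting moves by independent geometric variables $G_i$ with means $M_i$. The time spent at $y_i$ is at most $G_i$, with equality when $i$ is universal. Put $S_i=\sum_{j<i}G_j$. Then
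$$0\le t_{i-1}-t_0\le S_i,\qquad\mathbb ES_i\le2L_i/R,$$
and $S_i$ is independent of $t_{i-1}$.

Let $i$ be universal. The probabilities of any two residues of $G_i$ modulo $4L_i$ have ratio at least $(1-1/M_i)^{4L_i}\ge2/3$. Conditionally on the history up to the arrival at $y_i$, it follows that:

- each value of $\xi_i$ has probability at least $1/3$;
- each residue of $t_{i-1}$ modulo $2L_i$ has probability at most $1/L_i$.

Let $\mathcal B$ be the union of the following events:

- $(t_{i-1}\bmod2L_i)<S_i$, for some universal $i$;
- $S_i\ge L_i$, for some existential $i$;
- $\sum_{j\le k}G_j>T-h$.

For each $i$, the corresponding event has probability at most $\mathbb ES_i/L_i\le2/R$. The last event has probability at most $4/R$ by Markov's inequality. So $\Pr(\mathcal B)\le(2k+4)/R$ under every policy.

Outside $\mathcal B$ we have $f(t_0)=\mathsf C(t_0)$, and $\chi_i(t_0)=\xi_i$ for all universal $i$. If moreover $\mathsf C(t_0)=1$, then $\chi_i(t_0)=\xi_i$ for existential $i$ as well. Indeed, $(t_0\bmod2L_i)<L_i$ and $t_{i-1}-t_0<L_i$, so both times lie in the same block of length $2L_i$.

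**Step 4: the gap.** Suppose that $\Phi$ is false, and fix a winning strategy of the universal player. Under any policy, all universal $\xi_i$ agree with this strategy with probability at least $3^{-k}$, and then $\varphi(\xi)$ is false. By Step 3,
$$\mathbb Ef(t_0)\le1-3^{-k}+\frac{2k+4}R\le1-\tfrac34\,3^{-k}.$$

Suppose that $\Phi$ is true. At an existential state $y_i$, let $\xi$ be the value prescribed by a winning strategy. The decision maker waits and then plays *go*, timed so that
$$t_{i-1}\equiv2L_i\xi+L_i-1\pmod{4L_i}.$$
This takes at most $4L_i$ periods, so it is interrupted with probability at most $4/R$.

If no such attempt is interrupted and $\mathcal B$ does not occur, then $(t_0\bmod2L_i)<L_i$ and $\chi_i(t_0)=\xi_i$ for every existential $i$. Hence $\mathsf C(t_0)=1$, and
$$\mathbb Ef(t_0)\ge1-\frac{6k+4}R\ge1-\tfrac14\,3^{-k}.$$

By (B.1), the two cases lie on opposite sides of $\theta=1-2^{-h-1}3^{-k}$, each at distance at least $2^{-h-2}3^{-k}$. Taking $\ell=h+2k+2$ completes the proof. ∎
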